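# Small initialization attains the exact minimax constant in noisy low-tubal-rank tensor recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze factorized gradient descent (FGD) for recovering a positive semidefinite $n\times n\times k$ tensor of tubal-rank $r$ from $m$ noisy linear measurements. Liu et al. (2026) proved that, from a small initialization, FGD with any factor width $R\ge r$ reaches squared error $O(\kappa^4nkr\sigma^2/m)$, where $\kappa$ is the condition number of the true factor. We remove both the factor $\kappa^4$ and the unspecified constant. Over a long window of iterations, FGD agrees to any prescribed accuracy with the least-squares estimator that knows the rank of every Fourier slice. As the dimension and the signal-to-noise ratio grow, its error matches a local minimax lower bound up to a factor $1+o(1)$. The result needs weaker conditions on the restricted isometry constant, the step size, the noise and the rank profile. For Gaussian measurements, $m\gtrsim\kappa^4kr(n+kr^2)$ suffices, with no logarithmic factor. The dependence of the initialization scale on $n$ improves from $n^{-5\kappa^2}$ to $n^{-O(1)}$.

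## 1 Introduction

Low tubal-rank is a common model for multiway data such as images and videos. In the sensing problem one observes
$$y=\mathfrak M(\mathcal X_\star)+s\in\mathbb R^m,\qquad \mathfrak M(\mathcal Z)_i=\langle\mathcal A_i,\mathcal Z\rangle,$$
where $s$ is noise and $\mathcal X_\star=\mathcal X*\mathcal X^\top\in\mathbb R^{n\times n\times k}$ has tubal-rank $r$. FGD avoids repeated tensor singular value decompositions by running gradient descent on
$$f(\mathcal U)=\frac1{4m}\|y-\mathfrak M(\mathcal U*\mathcal U^\top)\|^2,\qquad\mathcal U\in\mathbb R^{n\times R\times k}.\tag{1}$$

The width $R$ is usually an overestimate of $r$. Liu et al. (2026) showed that small initialization and early stopping give an error bound independent of $R$. Their upper and lower bounds still differ by a constant times $\kappa^4$. Their experiments suggest that more is true, since the best over-parameterized iterate has the same error as the exact-rank fit. We therefore ask: ***does FGD lose anything, even a constant factor, by not knowing the rank?***

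We show that it does not. Our contributions are as follows.

**Exact recovery error.** FGD tracks the oracle least-squares estimator, whose error we expand to first order. A lower bound for the same measurement operator has the same leading constant.

**Moderate initialization.** For every $R\ge r$, the exponent of $n$ in the initialization scale is an absolute constant. Once $R\gtrsim k^2r^3$, the scale is polynomial in all parameters, including $\kappa$.

**Sample size without logarithms.** For Gaussian measurements, bounded $\kappa$ and $kr^2\le n$, these conclusions hold with $O(nkr)$ measurements, however small the initialization is.

### 1.1 Related works

Table 1 compares the two main theorems. The notation is defined in Sections 2 and 3.

| | Liu et al. (2026) | This paper |
|---|---|---|
| slice ranks | all equal to $r$ | arbitrary, with sum $\rho\le kr$ |
| t-RIP constant | $\kappa^{-4}(kr)^{-1/2}$ | $\kappa^{-2}\rho^{-1/2}$ |
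| Gaussian measurements | $\kappa^8nk^2r^2$ | $\kappa^4(nkr+\rho^2r)$ |
| step size $\eta\lVert\mathcal X_\star\rVert$ | $\kappa^{-4}$ | $\kappa^{-2}$ |
| noise $\lVert\mathcal E\rVert/\lambda$ | $\kappa^{-2}$ | $1$ |
| initial scale as a function of $n$ | $n^{-5\kappa^2}$ | $n^{-O(1)}$ |
| error, arbitrary noise | $\kappa^2\sqrt r\,\lVert\mathcal E\rVert$ | $\sqrt{\rho/k}\,\lVert\mathcal E\rVert$ |
| squared error, Gaussian noise | $O(\kappa^4nkr\sigma^2/m)$ | $(1+o(1))\times$ local minimax |

*Table 1: Requirements and guarantees, with absolute constants omitted.*

**FGD for tubal tensors.** Liu et al. (2024) proved local convergence with an error that grows with $R$. Karnik et al. (2024) treated small initialization without noise. Chen and Zhang (2026) analyze asymmetric factors locally, and their error bound also contains the condition number.

**Small initialization for matrices.** Splitting the iterate into a signal and a small remainder goes back to Li, Ma and Zhang (2018) and Stöger and Soltanolkotabi (2021). Ding et al. (2025) added noise and validation. Jin et al. (2023) showed, without noise, that the trajectory visits the best fits of successive ranks. Comparing FGD with a constrained least-squares fit is their idea. Li, Ma and Zhang (2018) and Wind (2023) avoid exponentially small initialization for wide, well-aligned initial factors.

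**Methods that know the rank.** Stöger and Zhu (2025) obtained a sample size linear in the rank for spectrally initialized matrix FGD, with an error bound that depends on the condition number. Li and Huang (2026) did the same for scaled gradient descent. We use the virtual measurement operators of Stöger and Zhu. Precise errors and expansions for rank-aware matrix estimators appear in Chen et al. (2019), Agterberg and Vidal (2025) and arXiv:2612.36419.

## 2 Preliminaries

For a tensor $\mathcal Z$, let $Z^{(j)}$, $j\in\mathbb Z/k\mathbb Z$, be the frontal slices of its unnormalized Fourier transform along the third mode. Let $Z$ be the block diagonal matrix with these blocks. The t-product $*$ and the tensor transpose become the matrix product and the adjoint (Kilmer and Martin, 2011). We have $\|\mathcal Z\|=\|Z\|$ and $\|\mathcal Z\|_F=\|Z\|_F/\sqrt k$.

The *multi-rank* of $\mathcal Z$ is the list of ranks of the $Z^{(j)}$, and the *tubal-rank* is their maximum. We write $\mathcal Z\succeq0$ if $Z\succeq0$, and $\operatorname{sym}\mathcal Z=(\mathcal Z+\mathcal Z^\top)/2$.

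Let $\mathcal X_\star\ne0$ have multi-rank $\mathbf r=(r_j)$, and put $r=\max_jr_j$ and $\rho=\sum_jr_j$. Let $\lambda$ be the least positive eigenvalue of $X_\star$, and put $\kappa^2=\|X_\star\|/\lambda$.

Let $\Pi_\star$ be the projection onto the range of $X_\star$. The *tangent space* $\mathbb T$ consists of the symmetric tensors with $\Pi_\star^\perp Z\Pi_\star^\perp=0$. Its elements have tubal-rank at most $2r$, and its dimension is
$$d=\sum_j\Big(nr_j-\frac{r_j^2}2\Big)+\sum_{j:\,2j=0}\frac{r_j}2\in[n\rho/2,\;n\rho].$$

The letters $c,C$ denote positive absolute constants that may change between occurrences. None depends on the small parameter $\xi$ below, whose upper bound $\xi_0$ is fixed last.

## 3 Main results

### 3.1 Factorized gradient descent and t-RIP

On symmetric tensors define
$$\mathfrak H=\tfrac1m\operatorname{sym}\mathfrak M^*\mathfrak M,\qquad\mathcal E=\tfrac1m\operatorname{sym}\mathfrak M^*(s).$$
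With $\mathcal X_t=\mathcal U_t*\mathcal U_t^\top$, gradient descent on (1) is
$$\mathcal U_{t+1}=\mathcal U_t+\eta\,[\mathfrak H(\mathcal X_\star-\mathcal X_t)+\mathcal E]*\mathcal U_t.$$
The symmetrization comes from differentiating (1), and it can be omitted when the $\mathcal A_i$ are symmetric. The entries of $\mathcal U_0$ are i.i.d. $\mathcal N(0,\alpha^2/R)$ and independent of the data.

**Definition 1.** $\mathfrak M$ has the $(q,\delta)$ t-RIP if $\big|\|\mathfrak M(\mathcal Z)\|^2/m-\|\mathcal Z\|_F^2\big|\le\delta\|\mathcal Z\|_F^2$ for all symmetric $\mathcal Z$ of tubal-rank at most $q$.

For standard Gaussian $\mathcal A_i$, this holds with probability at least $1-e^{-n}$ when $m\ge Cnkq/\delta^2$ (Zhang et al., 2021).

Our benchmark is the *oracle estimator*
$$\widehat{\mathcal X}=\arg\min\{\|y-\mathfrak M(\mathcal Z)\|:\ \mathcal Z\succeq0,\ \operatorname{rank}Z^{(j)}\le r_j\text{ for all }j\}.$$
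Let $P_{\mathbb T}$ be the orthogonal projection onto $\mathbb T$, and let $\mathfrak H_{\mathbb T}$ be the restriction of $P_{\mathbb T}\mathfrak H$ to $\mathbb T$.

### 3.2 Theoretical guarantees

Fix a failure probability $p\in(0,1/2]$. Put $\varsigma=\sqrt R$ if $R\ge C(r+\log(k/p))$, and $\varsigma=p/(k\sqrt r)$ otherwise. Define
$$\Lambda=\frac{2nk\kappa}p,\qquad\theta=\max\Big\{1,\ \frac{C\xi}{\varsigma}\sqrt{R+\min\{n,\rho^2r\}+\log(k/p)}\Big\},\qquad L=\log\frac{\sqrt\lambda}\alpha.$$

**Theorem 1.** *Let $0<\xi\le\xi_0$, where $\xi_0$ is an absolute constant. Assume the following.*

1. *One of these two conditions holds:*
   - *(a) $\mathfrak M$ has the $(2r,\delta)$ t-RIP with $\delta\le\xi/(\kappa^2\sqrt\rho)$;*
   - *(b) the $\mathcal A_i$ have i.i.d. $\mathcal N(0,1)$ entries independent of $s$, $\log k\le n$, and $m\ge C\xi^{-2}\kappa^4(nkr+\rho^2r)$.*
2. *$0<\eta\le\xi/(\kappa^2\|\mathcal X_\star\|)$.*
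3. *$\|\mathcal E\|\le\xi\lambda$.*
4. *$R\ge r$ and $0<\alpha\le\sqrt\lambda\,\Lambda^{-C}\theta^{-8\kappa^2}$.*

*Then the following hold outside an event of probability at most $p$ in case (a), and at most $p+2e^{-n}$ in case (b).*

*(i) The oracle estimator is unique. For every $t$ with $80L\le\eta\lambda t\le cL/\xi$, a nonempty range,*
$$\|\mathcal X_t-\widehat{\mathcal X}\|_F\le\lambda\,(\alpha/\sqrt\lambda)^{3/2}.$$

*(ii) We have $\|\widehat{\mathcal X}-\mathcal X_\star\|\le12\|\mathcal E\|$ and $\|\widehat{\mathcal X}-\mathcal X_\star\|_F\le3\sqrt{\rho/k}\,\|\mathcal E\|$. Moreover,*
$$\big\|\widehat{\mathcal X}-\mathcal X_\star-\mathfrak H_{\mathbb T}^{-1}P_{\mathbb T}\mathcal E\big\|_F\le C\sqrt{\rho/k}\;\frac{\|\mathcal E\|^2}\lambda.$$

In case (b), assumption 3 is an event, and the conclusions are asserted on that event.

**Remark 1 (Recovery error).** No distribution is assumed for the noise. The error depends on neither $R$ nor $\kappa$. It adapts to the average rank $\rho/k$, which can be much smaller than $r$.

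For Gaussian noise of variance $\sigma^2$, the relevant quantities are the Cramér–Rao value and the spectral noise level,
$$V=\frac{\sigma^2}m\operatorname{tr}\mathfrak H_{\mathbb T}^{-1},\qquad\nu_0=\sigma\sqrt{nk/m}.$$
The t-RIP gives $V=(1+O(\delta))\sigma^2d/m$. For Gaussian measurements $m\mathfrak H_{\mathbb T}$ is a Wishart matrix, so $\mathbb EV=\sigma^2d/(m-d-1)$.

**Theorem 2 (Local minimax error).** *Let $\mathfrak M$ have the $(2r,1/4)$ t-RIP. Let $s\sim\mathcal N(0,\sigma^2I)$, $\log k\le n$, $\epsilon\in(0,1)$ and $\nu_0\le c\epsilon^2\lambda$. Let $\mathbb B$ be the set of tensors $\mathcal Z\succeq0$ of multi-rank $\mathbf r$ with $\|\mathcal Z-\mathcal X_\star\|\le C\nu_0/\sqrt\epsilon$. Every estimator satisfies*
$$\sup_{\mathcal Z\in\mathbb B}\mathbb P_{\mathcal Z}\Big(\|\mathcal X_{\rm est}-\mathcal Z\|_F\ge(1-\epsilon)\sqrt V\Big)\ge1-e^{-n}-2e^{-c\epsilon^2d}.$$
*Replacing $\mathcal X_\star$ by any point of $\mathbb B$ changes $V$ by a factor $1+O(\epsilon)$.*

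FGD meets this bound.

**Corollary 1 (Exact constant).** *Let assumptions 1, 2 and 4 of Theorem 1 hold, with $s\sim\mathcal N(0,\sigma^2I)$, $\log k\le n$ and $\epsilon\in(0,1)$. Suppose that*
$$\nu_0\le c\min\{\xi,\epsilon\}\lambda,\qquad\lambda(\alpha/\sqrt\lambda)^{3/2}\le c\epsilon\sigma\sqrt{d/m}.$$
*With probability at least $1-p-3e^{-n}-2e^{-c\epsilon^2d}$, every $t$ in the window of Theorem 1 satisfies*
$$(1-\epsilon)\sqrt V\le\|\mathcal X_t-\mathcal X_\star\|_F\le(1+\epsilon)\sqrt V.$$

**Remark 2 (Initialization).** Liu et al. (2026) require $\alpha$ to carry the factor $(C\kappa^2\sqrt{rn})^{-10\kappa^2}$ when $R<3r$, and $(C\kappa^2\sqrt{n/R})^{-10\kappa^2}$ when $3r\le R\le n$. Our base $\theta$ is bounded independently of $n$. It equals $1$ when $R\ge C(\min\{n,\rho^2r\}+\log(k/p))$. It also equals $1$ for all $R\ge r$ when $\xi\le1/\mathrm{poly}(k,r,1/p)$. We have not optimized the power of $\Lambda$, so we claim no improvement in $\alpha$ when $\kappa$ is close to $1$.

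**Remark 3 (Sample complexity).** When $\rho=kr$, $kr^2\le n$ and $\kappa=O(1)$, condition (b) asks for a constant multiple of the number $d$ of parameters. For $k=1$ and $r^2\le n$, this is the sample size of Stöger and Zhu (2025), obtained here without spectral initialization or knowledge of the rank. Their result has no restriction on $r$.

**Remark 4 (Lower bounds).** The lower bound of Liu et al. (2026), modeled on Candès and Plan (2011), ranges over tensors that need not be symmetric. Theorem 2 stays inside the positive semidefinite model, which is necessary for the constants to match.

### 3.3 Proof sketch

In the Fourier domain the update factors exactly as
$$U_{t+1}=T_t\,U_t\,(I-\eta U_t^*U_t),\qquad T_t\approx I+\eta X_\star.$$
The right factor is a contraction. We transport the signal subspace by the matrices $T_t$ and write the result as the graph of a matrix $K_t$. This gives
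$$U_t=\underbrace{\begin{pmatrix}I\\K_t\end{pmatrix}A_t}_{\text{signal}}+\underbrace{\begin{pmatrix}0\\N_t\end{pmatrix}}_{\text{remainder}}.$$

The evolution of $A_t$ passes near saddle points and can be very sensitive to perturbations. The evolution of $K_t$ is contractive. We therefore treat $A_tA_t^*$ as an *arbitrary input* and study the set of all $K$ reachable under any inputs. This set does not depend on $U_0$, and its Gaussian width is at most $\rho\sqrt r$, regardless of $n$ and of the running time. That bound gives both the moderate initialization and the logarithm-free sample size.

**I. Growth phase.** The signal grows exponentially. The remainder could cancel part of it, and the width bound shows that this is unlikely.

**II. Refinement phase.** The residual at $\widehat X$ annihilates $\widehat X$. As a result, the recursion for $X_t-\widehat X$ has no additive noise term, and it contracts to the level of the remainder.

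**III. Plateau phase.** The remainder grows at rate $O(\xi\eta\lambda)$ per step, so the iterates stay near $\widehat X$ until the window closes.

### 3.4 Early stopping via validation

The window depends on the unknown $\lambda$. We use the hold-out rule of Ding et al. (2025) and Liu et al. (2026). Let $\check t$ minimize, over $1\le t\le t_{\max}$, the squared residual of $\mathcal X_t$ on $m_{\rm val}$ fresh samples.

**Theorem 3.** *Suppose the fresh samples have standard Gaussian measurement tensors and independent $\mathcal N(0,\sigma^2)$ noise. If $u:=\sqrt{\log(2t_{\max}/p)/m_{\rm val}}\le c$, then with probability at least $1-p$,*
$$\|\mathcal X_{\check t}-\mathcal X_\star\|_F\le(1+Cu)\min_{1\le t\le t_{\max}}\|\mathcal X_t-\mathcal X_\star\|_F+C\sigma u.$$

**Remark 5.** Suppose $t_{\max}$ reaches the window and $m_{\rm val}\ge C\epsilon^{-2}(m/d)\log(2t_{\max}/p)$. Then, in the setting of Corollary 1, the selected iterate has error at most $(1+2\epsilon)\sqrt V$. A vanishing fraction of the data therefore preserves the exact constant.

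## 4 Conclusion

Early-stopped FGD from a small initialization reproduces the oracle least-squares fit. At high signal-to-noise ratio it is locally minimax with the exact constant. We have not treated asymmetric factorizations, and our proof does not remove $\kappa^4$ or the term $\rho^2r$ from the sample size.

## A Organization of the appendix

Appendix B fixes notation and standard tools. Appendix C proves Theorem 1 and Corollary 1. Appendices D and E prove Theorems 2 and 3.

## B Additional preliminaries

### B.1 Gaussian tools

For a bounded subset $S$ of a real Euclidean space, let $w(S)=\mathbb E\sup_{x\in S}\langle g,x\rangle$ be its Gaussian width. We use the following standard facts (Vershynin, 2018; Edelman, 1988).

- **(G1)** Width is monotone, and additive under Minkowski sums and Cartesian products. A ball of radius $\varrho$ in dimension $q$ has width at most $\varrho\sqrt q$. Also $w(S\cup\{0\})\le w(S)+\sup_S\|x\|$. By the Sudakov–Fernique inequality, an $a$-Lipschitz image of $S$ has width at most $a\,w(S)$.
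- **(G2)** An $a$-Lipschitz function of a standard Gaussian vector exceeds its mean by $au$ with probability at most $e^{-u^2/2}$. Suppose a centered Gaussian process on $S$ has increments with standard deviation at most $a\|x-x'\|$, and variances at most $v^2$. Then its absolute supremum is at most $a\,w(S)+vu$ with probability at least $1-2e^{-u^2/2}$.
- **(G3)** Let $B$ be a real or complex standard Gaussian matrix with $R$ columns. Chevet's inequality gives $\mathbb E\sup_{v\in S}\|B^*v\|\le C(w(S)+\sqrt R\sup_S\|v\|)$.
- **(G4)** For such a matrix of size $q\times R$ with $R\ge q$, we have $\mathbb P(\sigma_q\le x/\sqrt q)\le Cx$. If $R\ge Cq$, then $\mathbb P(\sigma_q\le\sqrt R/2)\le2e^{-cR}$.
- **(G5)** Let $z\sim\mathcal N(0,\Sigma)$ in dimension $d$, where $\Sigma$ has condition number at most $3$. Then $\big|\|z\|/\sqrt{\operatorname{tr}\Sigma}-1\big|\le\epsilon$ with probability at least $1-2e^{-c\epsilon^2d}$.

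### B.2 Fourier-domain notation

All matrices below are block diagonal, with blocks $j$ and $-j$ complex conjugate. Eigenvectors are chosen to respect this symmetry. Let $\mathbb S$ be the real space of such Hermitian $nk\times nk$ matrices, with the trace inner product. We regard $\mathfrak H$ as a self-adjoint operator on $\mathbb S$.

Let $\|F\|_{(r)}$ be the Euclidean norm of the list formed by the top $r$ singular values of every block. This is a unitarily invariant norm on each block, and it lies between $\|F\|$ and $\|F\|_F$. If every block of $M$ has rank at most $r$, then $\|FM\|_F\le\|F\|_{(r)}\|M\|$.

Let $\delta_*=\delta_*(\mathfrak H)$ be the supremum of $|\langle(\mathfrak H-I)Z,Z'\rangle|$ over $Z,Z'\in\mathbb S$ of unit Frobenius norm and tubal-rank at most $2r$. The $(2r,\delta)$ t-RIP gives $\delta_*\le2\delta$: split each argument into two orthogonal pieces of tubal-rank at most $r$, and polarize. Testing $(\mathfrak H-I)Z$ against its own rank-$r$ truncation gives
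$$\|(\mathfrak H-I)Z\|_{(r)}\le\begin{cases}\delta_*\|Z\|_F&\text{if }Z\text{ has tubal-rank at most }2r,\\ \delta_*\|Z\|_*&\text{for all }Z\in\mathbb S.\end{cases}\tag{2}$$
The second line follows from the first by the spectral decomposition of $Z$.

In the proof of Theorem 1 we rescale so that $\lambda=1$. We write $\Gamma=\kappa^2=\|X_\star\|$ and $\nu=\|E\|$. Thus $\eta\Gamma^2\le\xi$ and $\nu\le\xi$.

### B.3 Factoring the update

A *system* is a pair $(\mathfrak H,E)$ with $\mathfrak H$ self-adjoint, $E\in\mathbb S$ and $\delta_*\Gamma\le2\xi$. For a system, define
$$\Delta(X)=E+(\mathfrak H-I)(X_\star-X),\qquad G(X)=X_\star-X+\Delta(X),$$
$$\Theta(X)=(X_\star+\Delta(X))(I-\eta X)^{-1}.$$
Then $I+\eta G(X)=(I+\eta\Theta(X))(I-\eta X)$. Hence FGD is
$$U_{t+1}=(I+\eta\Theta(X_t))\,U_tQ_t,\qquad Q_t=I-\eta U_t^*U_t.\tag{3}$$

Call $X\in\mathbb S$ *tame* if $\|X\|\le8\Gamma$ and $\|\Delta(X)\|\le21\xi$. For tame $X$ we have $\|\Theta(X)-X_\star\|\le C\xi$ and $\|\Theta(X)\|\le2\Gamma$.

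For two systems, the second marked by primes, direct multiplication gives
$$(\Theta(X)-\Theta'(X'))(I-\eta X)=\Delta(X)-\Delta'(X')+\eta\,\Theta'(X')(X-X').\tag{4}$$
For a single system, with $X'$ tame and $\|X\|\le8\Gamma$, equations (2) and (4) give
$$\|\Theta(X)-\Theta(X')\|_{(r)}\le(C\xi/\Gamma)\,\|X-X'\|_*.\tag{5}$$
If $X$ and $X'$ have tubal-rank at most $r$, then (5) holds with the Frobenius norm on the right.

### B.4 Reachable graphs

A *frame* is a matrix $Y_0\in\mathbb S$ with $\|Y_0-X_\star\|\le21\xi$. In its eigenbasis, $Y_0=\operatorname{diag}(Y_1,Y_2)$. Here block $j$ of $Y_1$ has size $r_j$, $Y_1\succeq(1-21\xi)I$, and $\|Y_2\|\le21\xi$. We partition all matrices accordingly.

For $\|K\|\le1$ and $\|F\|\le C\xi$, put
$$T=I+\eta(Y_0+F),\qquad J=T_{11}+T_{12}K,\qquad\Phi(K,F)=(T_{21}+T_{22}K)J^{-1}.$$
We have $\sigma_{\min}(J)\ge1+\eta(1-C\xi)$, and $T$ maps the graph of $K$ onto the graph of $\Phi(K,F)$. Multiplying by $J$ verifies that
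$$\Phi(K,F)=\Psi(K)+\eta\,\psi(K,F),$$
where
$$\Psi(K)=(I+\eta Y_2)K(I+\eta Y_1)^{-1},\qquad\psi(K,F)=\begin{pmatrix}-\Psi(K)&I\end{pmatrix}F\begin{pmatrix}I\\K\end{pmatrix}J^{-1}.$$
The linear map $\Psi$ contracts both the spectral and the Frobenius norm by the factor $1-\eta/2$. Also $\|\psi(K,F)\|\le2\|F\|$. Changing one factor of $\psi$ at a time gives
$$\|\psi(K,F)-\psi(K',F')\|_F\le C\xi\|K-K'\|_F+C\|F-F'\|_{(r)}.\tag{6}$$

Let $\mathcal P=\{P:0\preceq P\preceq4\Gamma I\}$, with the block sizes of $Y_1$, and put
$$X(K,P)=\begin{pmatrix}I\\K\end{pmatrix}P\begin{pmatrix}I&K^*\end{pmatrix}.$$
The map $(K,P/\Gamma)\mapsto X(K,P)$ is $C\Gamma$-Lipschitz in Frobenius norm.

Call $F$ *admissible at $K$* if
$$F=\Theta(X(K,P))-Y_0+S$$
for some $P\in\mathcal P$ with $X(K,P)$ tame and some $S$ with $\|S\|\le\xi/\sqrt{nk}$.

The *reachable set* $\mathcal K$ is the smallest set that contains $0$ and contains $\Phi(K,F)$ whenever $K\in\mathcal K$ and $F$ is admissible at $K$. Let $\mathcal F$ be the set of all $F$ that are admissible at some $K\in\mathcal K$. Both sets depend only on the system, the frame and $\eta$.

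## C Proof of Theorem 1

### C.1 Analysis of the phases

The first two lemmas do not involve the initialization. Put $w_0=\rho\sqrt r$.

**Lemma 1.** *For every system and frame, $\|K\|\le C\xi$ on $\mathcal K$, and $w(\mathcal K)\le w_0$.*

**Lemma 2.** *In case (a), and in case (b) outside an event of probability $2e^{-n}$, the pair $(\mathfrak H,E)$ is a system, and in the frame $X_\star$,*
$$\|\Delta(X(K,P))\|\le19\xi\qquad\text{for all }K\in\mathcal K,\ P\in\mathcal P.\tag{7}$$

The remaining lemmas are stated on the event of Lemma 2. Taking $K=0$ and $P=0$ in (7) shows that $Y:=\Theta(0)$ is also a frame.

In either frame, write $U_t=\binom{A_t}{B_t}$ and define
$$F_t=\Theta(X_t)-Y_0,\qquad K_0=0,\qquad K_{t+1}=\Phi(K_t,F_t),\qquad N_t=B_t-K_tA_t.$$

**Lemma 3 (Invariants).** *Let $U_0$ have any width and satisfy $\|U_0\|^2\le4\Gamma$. Use either the frame $X_\star$ with $\|B_0\|\le b_0$, or the frame $Y$ with $\|U_0\|\le b_0$. Put $b_t=b_0e^{C_1\xi\eta t}$. For suitable absolute constants $C_1,c_0$, as long as $(nk)^3b_t^2\le c_0$,*
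$$\|X_t\|\le4\Gamma,\qquad K_t\in\mathcal K,\qquad\|N_t\|\le b_t,\qquad X_t\text{ is tame},\qquad F_t\in\mathcal F.$$
*Fix a block with $r_j\ge1$, and put $a_t=\sigma_{r_j}(A_t^{(j)})$ and $\ell_t=\|(F_{t,12}N_t)^{(j)}\|$. For the same $t$,*
$$a_{t+1}\ge(1+3\eta/4)\min\{a_t,1/4\}-\eta\ell_t.\tag{8}$$

**Lemma 4 (Oracle).** *The oracle estimator is unique and has multi-rank $\mathbf r$. With $\widehat G=G(\widehat X)$ and $\widehat\Pi$ the projection onto the range of $\widehat X$,*
$$\widehat G\widehat X=0,\qquad\|\widehat G\|\le6\nu,\qquad\|\widehat\Pi-\Pi_\star\|\le\|\widehat X-X_\star\|\le12\nu,\qquad\|\widehat X-X_\star\|_F\le3\sqrt\rho\,\nu.$$

For the random initialization, set
$$b_0^2=3nk^2\alpha^2/p,\qquad t_2=\lfloor L/(8C_1\xi\eta)\rfloor.$$
By assumption 4,
$$(nk)^3b_t^2\le\Lambda^C\alpha^{7/4}\le c_0\qquad(t\le t_2).\tag{9}$$

**Lemma 5 (Growth).** *There is $t_1\le3L/\eta$ such that, with probability at least $1-p$ over $U_0$, we have $\|U_0\|\le b_0$ and $\sigma_{r_j}(U_t^{(j)})\ge1/4$ for all $t_1\le t\le t_2$ and all $j$ with $r_j\ge1$.*

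**Lemma 6 (Refinement and plateau).** *On the event of Lemma 5, for $t_1\le t\le t_2$,*
$$\|X_t-\widehat X\|_F\le C\Gamma\sqrt\rho\,e^{-\eta(t-t_1)/40}+5nk\,b_t^2.$$

### C.2 Proof of Theorem 1

(i) If $80L\le\eta t$ and $t\le t_2$, then $e^{-\eta(t-t_1)/40}\le e^{-77L/40}\le\alpha^{7/4}$. Lemma 6, (9) and assumption 4 give
$$\|X_t-\widehat X\|_F\le\Lambda^C\alpha^{7/4}\le\alpha^{3/2}.$$
The window is nonempty when $\xi_0$ is small.

(ii) The two norm bounds are in Lemma 4. For the expansion, put $Z=\widehat X-X_\star$ and $Z_\perp=Z-P_{\mathbb T}Z$. Projecting the identity $\widehat G=E-\mathfrak HZ$ onto $\mathbb T$ gives
$$Z-\mathfrak H_{\mathbb T}^{-1}P_{\mathbb T}E=Z_\perp-\mathfrak H_{\mathbb T}^{-1}P_{\mathbb T}\big(\widehat G+(\mathfrak H-I)Z_\perp\big).$$

We have $Z_\perp=\Pi_\star^\perp\widehat X\Pi_\star^\perp=\Pi_\star^\perp\widehat\Pi Z\Pi_\star^\perp$. This matrix has multi-rank at most $\mathbf r$, so $\|Z_\perp\|_F\le C\sqrt\rho\,\nu^2$ by Lemma 4. Likewise,
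$$\|P_{\mathbb T}\widehat G\|_F\le2\sqrt\rho\,\|\widehat G\widehat\Pi^\perp\Pi_\star\|\le C\sqrt\rho\,\nu^2.$$
Finally, $\|\mathfrak H_{\mathbb T}^{-1}\|\le2$ and $\|P_{\mathbb T}(\mathfrak H-I)Z_\perp\|_F\le\delta_*\|Z_\perp\|_F$. Dividing by $\sqrt k$ and undoing the scaling completes the proof. ∎

### C.3 Proof of Corollary 1

We use tensor norms and the original scale. We first record a bound on random tensors.

> **(G6)** Let $\mathcal G$ be a centered Gaussian symmetric tensor with $\operatorname{Var}\langle\mathcal G,\mathcal W\rangle\le\tau^2\|\mathcal W\|_F^2$ for all symmetric $\mathcal W$ of tubal-rank one. If $\log k\le n$, then $\|\mathcal G\|\le C\tau\sqrt{nk}$ with probability at least $1-e^{-n}$.

Indeed, for a unit vector $v$ we have $v^*G^{(j)}v=\langle\mathcal G,\mathcal W\rangle$ for such a $\mathcal W$ with $\|\mathcal W\|_F\le\sqrt k$. A union bound over $j$ and over $1/4$-nets of size $9^{2n}$ proves (G6).

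Condition on $\mathfrak M$. The covariance of $\mathcal E$ is $\sigma^2\mathfrak H/m$, so (G6) gives $\|\mathcal E\|\le C\nu_0\le\xi\lambda$. Theorem 1 then gives
$$\|\mathcal X_t-\mathcal X_\star-\mathfrak H_{\mathbb T}^{-1}P_{\mathbb T}\mathcal E\|_F\le c\epsilon\sigma\sqrt{d/m}+C\sigma\sqrt{n\rho/m}\;\nu_0/\lambda\le\tfrac\epsilon2\sqrt V.$$
The leading term is Gaussian on $\mathbb T$ with covariance $\Sigma=\sigma^2\mathfrak H_{\mathbb T}^{-1}/m$, whose trace is $V$. Apply (G5) with $\epsilon/2$. ∎

### C.4 Proof of Lemma 1

An admissible $F$ has norm at most $C\xi$. Hence $\|\Phi(K,F)\|\le(1-\eta/2)\|K\|+C\eta\xi$, and the first claim follows by induction.

The set $\mathcal P/\Gamma$ has Frobenius radius at most $4\sqrt\rho$ and dimension at most $\rho r$. Its width is therefore at most $4w_0$.

Let $\mathcal D$ consist of $0$ and all $\psi(K,F)$ with $K\in\mathcal K$ and $F$ admissible at $K$. Its width has three contributions.

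- For $S=0$, (5) and (6) show that $\psi$ is a $C\xi$-Lipschitz function of $(K,P/\Gamma)$ on the tame pairs.
- Since $\|S\|_{(r)}\le\xi\sqrt{r/n}$, allowing $S\ne0$ adds a ball of radius $C\xi\sqrt{r/n}$ in dimension at most $n\rho$.
- Adjoining $0$ adds at most $C\xi\sqrt\rho$.

By (G1), $w(\mathcal D)\le C\xi(w(\mathcal K)+w_0)$.

By construction, $\mathcal K\subset\Psi(\mathcal K)+\eta\mathcal D$. Therefore
$$w(\mathcal K)\le(1-\eta/2)\,w(\mathcal K)+C\eta\xi\,(w(\mathcal K)+w_0).$$
The set $\mathcal K$ is bounded, so its width is finite. Rearranging gives $w(\mathcal K)\le w_0$. ∎

### C.5 Proof of Lemma 2

In case (a), (2) gives $\|\Delta(X(K,P))\|\le\xi+2\delta\cdot9\Gamma\sqrt\rho\le19\xi$.

Now consider case (b). Fix a small absolute constant $c_1$, and choose the constant in the sample size accordingly. With probability at least $1-e^{-n}$, the t-RIP gives $\delta_*\Gamma\le c_1\xi$. We can write
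$$\mathfrak H=\frac1m\sum_iM_i\otimes M_i,\qquad E=\frac{\sqrt k}m\sum_is_iM_i,$$
where the $M_i$ are independent standard Gaussian vectors in $\mathbb S$.

**Virtual systems.** The construction in this step follows Stöger and Zhu (2025). In each block take a $1/4$-net of unit vectors $v$, chosen real when $2j=0$. Place $vv^*$ in block $j$ and its conjugate in block $-j$, and normalize to get $W\in\mathbb S$ with $\|W\|_F=1$. There are at most $k9^{2n}$ such matrices, and for all $Z\in\mathbb S$,
$$\|Z\|\le2\max_W|\langle W,Z\rangle|,\qquad|\langle W,Z\rangle|\le\sqrt2\,\|Z\|.\tag{10}$$

Fix $W$, and let $\mathfrak Q$ be the projection onto $W^\perp$. Define
$$\mathfrak H^W=I+\mathfrak Q(\mathfrak H-I)\mathfrak Q,\qquad E^W=\mathfrak QE,\qquad H=\mathfrak Q\mathfrak HW=\frac1m\sum_i\langle M_i,W\rangle\,\mathfrak QM_i.$$
Expanding $\mathfrak Q$ shows that $\delta_*(\mathfrak H^W)\le4\delta_*$ and $\|E^W\|\le2\nu$. A superscript $W$ marks the objects built from this virtual system in the frame $X_\star$.

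We have the identity
$$(\mathfrak H-\mathfrak H^W)Z=\langle H,Z\rangle W+\langle W,Z\rangle(\mathfrak H-I)W.$$
Hence, for $Z'$ of tubal-rank at most $2r$,
$$|\langle(\mathfrak H-\mathfrak H^W)Z,Z'\rangle|\le\big(|\langle H,Z\rangle|+2\delta_*\|Z\|\big)\|Z'\|_F.\tag{11}$$
For $Z'=W$, the left side equals $|\langle W,(\mathfrak H-I)Z\rangle|$.

**Two Gaussian estimates.** Condition on $s$ and on the $\mathfrak QM_i$, and suppose that $(\mathfrak H^W,E^W)$ is a system. This fixes $\mathcal K^W$. The variable $H$ is then centered Gaussian, and for $Z$ of tubal-rank at most $2r$,
$$\operatorname{Var}\langle H,Z\rangle\le\langle Z,\mathfrak H^WZ\rangle/m\le2\|Z\|_F^2/m.$$
By Lemma 1 and (G1), the set of all $X(K,P)$ with $K\in\mathcal K^W$ and $P\in\mathcal P$ has width at most $C\Gamma w_0$. So (G2) gives, with probability at least $1-2e^{-8n}$,
$$\sup_{K\in\mathcal K^W,\,P\in\mathcal P}|\langle H,X_\star-X(K,P)\rangle|\le\frac{C\Gamma(w_0+\sqrt{\rho n})}{\sqrt m}\le c_1\xi.\tag{12}$$

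Up to a positive factor and an additive constant, the least-squares objective is
$$\mathcal L(X)=\tfrac12\langle X-X_\star,\mathfrak H(X-X_\star)\rangle-\langle E,X-X_\star\rangle.$$
Let $\widehat X^W$ be a measurably chosen minimizer of $\mathcal L^W$ over the feasible set of the oracle. It exists by coercivity, and it is fixed by the conditioning. With the same probability,
$$|\langle H,X_\star-\widehat X^W\rangle|\le C\sqrt{n/m}\,\|X_\star-\widehat X^W\|_F\le\frac{\|X_\star-\widehat X^W\|_F}{6\sqrt\rho}.\tag{13}$$
A union bound makes (12) and (13) hold for all $W$, outside a further event of probability $e^{-n}$. Estimate (13) is used in the proof of Lemma 4.

**Induction over $\mathcal K$.** We claim that for every $K\in\mathcal K$ and every $W$, there is $K^W\in\mathcal K^W$ with $\|K-K^W\|_F\le1$. This holds for $K=0$.

Suppose it holds for $K$, and let $P\in\mathcal P$. Put $X=X(K,P)$ and $X^W=X(K^W,P)$, so that $\|X-X^W\|_F\le C\Gamma$. By (11) and (12),
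$$|\langle W,(\mathfrak H-I)(X_\star-X)\rangle|\le c_1\xi+C\delta_*\Gamma\le Cc_1\xi$$
for every $W$. Then (10) gives
$$\|\Delta(X)\|\le2\xi.\tag{14}$$

Next,
$$\Delta(X)-\Delta^W(X^W)=\langle E,W\rangle W+(\mathfrak H-I)(X^W-X)+(\mathfrak H-\mathfrak H^W)(X_\star-X^W).$$
By (2), (11) and (12), its $(r)$-norm is at most $\sqrt2\xi+Cc_1\xi\le2\xi$. Thus $X^W$ is tame for the virtual system. By (4),
$$\|\Theta(X)-\Theta^W(X^W)\|_{(r)}\le C\xi+C\eta\Gamma^2\le C\xi.$$

Now advance both systems with the same inputs $P$ and $S$. By (6), the two successors differ in Frobenius norm by at most $1-\eta/2+C\eta\xi\le1$. This closes the induction, and (14) proves (7). ∎

### C.6 Proof of Lemma 3

We use induction on $t$, first in the frame $X_\star$ and then in the frame $Y$. The first three claims hold at $t=0$. Assume that they hold at $t$.

**Admissibility.** Put $P=A_tA_t^*\in\mathcal P$ and $X^\circ=X(K_t,P)$. Since $U_t=\binom I{K_t}A_t+\binom0{N_t}$, we have
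$$\|X_t-X^\circ\|_*\le5nk\sqrt\Gamma\,b_t.$$
By (2), $\|\Delta(X_t)-\Delta(X^\circ)\|\le\xi$.

In the frame $X_\star$, (7) gives $\|\Delta(X_t)\|\le20\xi$. In the frame $Y$, that bound is already known, and it gives $\|\Delta(X^\circ)\|\le21\xi$. So $X_t$ and $X^\circ$ are tame in both cases.

By (5), and since $c_0$ is small,
$$\|\Theta(X_t)-\Theta(X^\circ)\|\le C\xi nk\,b_t\le\xi/\sqrt{nk}.$$
Hence $F_t$ is admissible at $K_t$, and $K_{t+1}\in\mathcal K$.

**Norms.** The function $x(1-\eta x^2)$ increases on $[0,2\sqrt\Gamma]$. By (3),
$$\|U_{t+1}\|\le(1+2\eta\Gamma)(1-4\eta\Gamma)\,2\sqrt\Gamma\le2\sqrt\Gamma.$$
Writing (3) in blocks gives
$$A_{t+1}=(J_tA_t+\eta F_{t,12}N_t)Q_t,\qquad N_{t+1}=(T_{t,22}-K_{t+1}T_{t,12})N_tQ_t.\tag{15}$$
Since $\|Q_t\|\le1$, we get $\|N_{t+1}\|\le(1+C_1\xi\eta)b_t\le b_{t+1}$.

**Signal.** Work in block $j$ and drop the indices. From $BA^*=KP+NA^*$ we get
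$$AB^*BA^*\preceq2\|K\|^2P^2+2b_t^2P.$$
Therefore
$$AQ^2A^*\succeq P-2\eta P^2-2\eta AB^*BA^*\succeq P\big((1-4\eta b_t^2)I-3\eta P\big).$$
The scalar function of $P$ on the right increases on $[0,4\Gamma]$. With $a=\min\{a_t,1/4\}$, it follows that
$$\sigma_{r_j}(AQ)\ge a\,\big(1-\eta(3/16+4c_0)\big).$$
Combining this with (15) and $\sigma_{\min}(J_t)\ge1+\eta(1-C\xi)$ gives (8). ∎

### C.7 Proof of Lemma 4

**A tame stationary point.** Run FGD from $U_0=X_\star^{1/2}$, and apply Lemma 3 in the frame $X_\star$ with $b_0=0$. For all $t$, the iterate $X_t$ is tame and has multi-rank $\mathbf r$. By (8), its positive eigenvalues are at least $1/16$.

Put $G=G(X_t)$, so that $\|G\|\le6\Gamma$. The increment
$$D=X_{t+1}-X_t=\eta(GX_t+X_tG)+\eta^2GX_tG$$
has tubal-rank at most $2r$. It satisfies
$$\|D\|_F\le C\eta\sqrt\Gamma\,\|GU_t\|_F,\qquad\langle G,D\rangle\ge\eta(2-6\eta\Gamma)\|GU_t\|_F^2.$$
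Hence
$$\mathcal L(X_{t+1})-\mathcal L(X_t)=-\langle G,D\rangle+\tfrac12\langle D,\mathfrak HD\rangle\le-\eta\|GU_t\|_F^2.$$

The iterates are bounded, so $G(X_t)X_t\to0$. Let $\widehat X$ be a limit point. Then $\widehat G\widehat X=0$ and $e:=\|\Delta(\widehat X)\|\le21\xi$.

By Weyl's inequality, block $j$ of $\widehat X+\widehat G=X_\star+\Delta(\widehat X)$ has $r_j$ eigenvalues at least $1-e$, and its other eigenvalues lie in $[-e,e]$. The two summands have orthogonal ranges, and $1/16>e$. So the large eigenvalues are exactly those of $\widehat X$. This gives
$$\|\widehat G\|\le e,\qquad\|\widehat X-X_\star\|\le2e.$$
Since $\widehat\Pi$ and $\Pi_\star$ have equal rank,
$$\|\widehat\Pi-\Pi_\star\|=\|\widehat\Pi^\perp\Pi_\star\|\le\|\widehat\Pi^\perp X_\star\|\le\|\widehat X-X_\star\|.$$

**Global optimality.** By the Eckart–Young theorem, $\widehat X$ is a best approximation of $\widehat X+2\widehat G$ with multi-rank at most $\mathbf r$. For feasible $X$, this says that $\langle\widehat G,X-\widehat X\rangle\le\frac14\|X-\widehat X\|_F^2$. Therefore
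$$\mathcal L(X)-\mathcal L(\widehat X)\ge\Big(\frac{1-\delta_*}2-\frac14\Big)\|X-\widehat X\|_F^2\ge\frac15\|X-\widehat X\|_F^2.\tag{16}$$
So $\widehat X$ is the unique oracle estimator.

Put $Z=X_\star-\widehat X$. From $\mathcal L(\widehat X)\le\mathcal L(X_\star)=0$ we get $(1-\delta_*)\|Z\|_F\le2\sqrt{2\rho}\,\nu$. Thus $\|Z\|_F\le3\sqrt\rho\,\nu$.

**The bound $e\le6\nu$.** In case (a), $e\le\nu+\delta_*\|Z\|_F\le2\nu$.

In case (b), fix $W$, and put $Z^W=X_\star-\widehat X^W$ and $u=\|Z^W-Z\|_F$. The preceding argument applied to $\mathcal L^W$ gives $\|Z^W\|_F\le6\sqrt\rho\,\nu$. By (13),
$$|\langle H,Z\rangle|\le\nu+2\delta_*u.$$
By (16) and the optimality of $\widehat X^W$,
$$\begin{aligned}\tfrac15u^2&\le(\mathcal L-\mathcal L^W)(\widehat X^W)-(\mathcal L-\mathcal L^W)(\widehat X)\\&\le\big\langle(\mathfrak H-\mathfrak H^W)Z+E-E^W,\;Z^W-Z\big\rangle+3\delta_*u^2\\&\le u\,(3\nu+4\delta_*e)+5\delta_*u^2.\end{aligned}$$
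The last step uses (11) and $\|Z\|\le2e$. So $u\le C(\nu+\delta_*e)$.

Applying (11) with $Z'=W$ now gives $|\langle W,(\mathfrak H-I)Z\rangle|\le2\nu+C\delta_*e$. By (10), $e\le5\nu+C\delta_*e$. Hence $e\le6\nu$. ∎

### C.8 Proof of Lemma 5

Condition on the data and use the frame $Y$. Put $\beta=\alpha\sqrt{k/R}$. By unitary invariance, each block of $A_0$ and of $B_0$ is $\beta$ times a real or complex standard Gaussian matrix.

Since $\mathbb E\|U_0\|_F^2=nk^2\alpha^2$, Markov's inequality gives $\|U_0\|\le b_0$ with probability at least $1-p/3$. By (G4), with probability at least $1-p/3$, every block with $r_j\ge1$ has
$$a_0\ge\underline a:=c\beta\varsigma\ge\alpha\Lambda^{-C}.$$
Fix such a block. We will prove
$$\sum_{t\le t_2}\eta e^{-\eta t/2}\ell_t\le\underline a/2.\tag{17}$$
Split the sum at $t_0=\lceil4\eta^{-1}\log\theta\rceil$.

**Times $t<t_0$.** By (3), $\|X_t\|\le b_0^2e^{4\Gamma\eta t}\le b_0^2\theta^{16\Gamma}$. In this frame $F_t=\Theta(X_t)-\Theta(0)$, so (5) gives $\|F_t\|\le C\xi nk\|X_t\|$. These times contribute at most $Cnk\,b_0^3\theta^{16\Gamma}$. By assumption 4, this is at most $\underline a/4$.

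**Times $t\ge t_0$.** In block $j$, define
$$\mathcal V_0=\{F_{12}^*u:\ F\in\mathcal F,\ \|u\|\le1\},$$
$$\mathcal V_{t+1}=\big\{\big(I+\eta Y_2+\eta(F_{22}-K'F_{12})\big)^*v:\ v\in\mathcal V_t,\ F\in\mathcal F,\ K'\in\mathcal K\big\}.$$
These sets do not depend on $U_0$. Iterating (15) and using $\|Q_t\|\le1$ gives
$$\ell_t\le\sup_{v\in\mathcal V_t}\|B_0^*v\|.$$

The radii $\varrho_t=\sup_{\mathcal V_t}\|v\|$ satisfy $\varrho_0\le C\xi$ and $\varrho_{t+1}\le(1+C\xi\eta)\varrho_t$.

To bound the widths, parametrize $F$ by $(K,P/\Gamma,S)$. When $S=0$, the vector $(F_{22}-K'F_{12})^*v$ is $C\xi$-Lipschitz in $v$. By (5), it is also $C\xi\varrho_t$-Lipschitz in $(K,P/\Gamma,K')$. Allowing $S\ne0$ adds a ball of radius $2\xi\varrho_t/\sqrt{nk}$ in dimension at most $2n$. Lemma 1 and (G1) therefore give
$$w(\mathcal V_{t+1})\le(1+C\xi\eta)\,w(\mathcal V_t)+C\xi\eta\,w_0\varrho_t.$$
The same reasoning gives $w(\mathcal V_0)\le C\xi w_0$.

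So $w(\mathcal V_t)+w_0\varrho_t$ grows by a factor of at most $1+C\xi\eta$ per step. Together with the trivial bound $w(\mathcal V_t)\le\sqrt{2n}\,\varrho_t$, this yields
$$\varrho_t\le C\xi e^{\eta t/4},\qquad w(\mathcal V_t)\le C\xi\min\{w_0,\sqrt n\}\,e^{\eta t/4}.$$

Now consider
$$\sum_{t\ge t_0}\eta e^{-\eta t/2}\sup_{v\in\mathcal V_t}\|B_0^*v\|.$$
We have $\sum_{t\ge t_0}\eta e^{-\eta t/4}\le C/\theta$. By (G3), the displayed sum has mean at most $C\beta\xi(\min\{w_0,\sqrt n\}+\sqrt R)/\theta$. It is a $(C\beta\xi/\theta)$-Lipschitz function of $B_0/\beta$. By (G2) and the definition of $\theta$, it is at most $\underline a/4$ with probability at least $1-p/(3k)$. A union bound proves (17) for all blocks.

**Conclusion.** Note that $1+3\eta/4\ge e^{\eta/2}$. Until $a_t$ first reaches $1/4$, (8) and (17) give $a_t\ge e^{\eta t/2}\underline a/2$. So $a_t$ reaches $1/4$ by time
$$t_1=\lceil2\eta^{-1}\log(1/\underline a)\rceil\le3L/\eta,$$
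where the inequality uses assumption 4. Since $\ell_t\le C\xi b_t\le3/16$, (8) keeps $a_t\ge1/4$ from then until $t_2$. Finally, $\sigma_{r_j}(U_t^{(j)})\ge a_t$. ∎

### C.9 Proof of Lemma 6

Use Lemma 3 in the frame $X_\star$, and write $X=X_t$. Block $j$ of $X$ has $r_j$ eigenvalues at least $1/16$, and its other eigenvalues are at most $b_t^2$. Let $\Pi$ project onto the eigenvectors of the first group. Put
$$X^\flat=\Pi^\perp X,\qquad z=nk\,b_t^2\ge\|X^\flat\|_*,\qquad D=\widehat X-X.$$

**The error is visible on the range of $\Pi$.** A unit vector $v$ in that range can be written as $U_tx$ with $\|x\|\le4$. Its lower component is $K_tv_1+N_tx$, which has norm at most $C\xi+4b_t$. Hence $\|\Pi-\Pi_\star\|\le C\xi+4b_t$, and Lemma 4 gives $\|\Pi^\perp\widehat\Pi\|\le1/2$.

The identity
$$\Pi^\perp D\Pi^\perp=\Pi^\perp\widehat\Pi(D+X^\flat)\Pi^\perp-X^\flat$$
gives $\|\Pi^\perp D\Pi^\perp\|_F\le\frac12\|D\|_F+\frac32z$. Since $\|D\|_F^2\le2\|\Pi D\|_F^2+\|\Pi^\perp D\Pi^\perp\|_F^2$, we obtain
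$$\operatorname{tr}(DXD)\ge\tfrac1{16}\|\Pi D\|_F^2\ge\tfrac1{64}\big(\|D\|_F^2-9z^2\big).\tag{18}$$

**One step.** Put $G=G(X)=\widehat G+\mathfrak HD$. Because $\widehat G\widehat X=0$,
$$GX-DX=-\widehat GD+[(\mathfrak H-I)D]\,X.$$
The matrix $D+X^\flat$ has tubal-rank at most $2r$. So (2) gives $\|(\mathfrak H-I)D\|_{(r)}\le\delta_*(\|D\|_F+2z)$. Splitting $X=\Pi X+X^\flat$, we get
$$\|GX-DX\|_F\le C\xi(\|D\|_F+z),\qquad\|GX\|_F\le C\Gamma(\|D\|_F+z).$$

The next error is $D_+=D-\eta(GX+XG)-\eta^2GXG$. Using $\|G\|\le6\Gamma$, $\eta\Gamma^2\le\xi$ and then (18),
$$\begin{aligned}\|D_+\|_F^2&\le\|D\|_F^2-4\eta\operatorname{tr}(DXD)+C\xi\eta(\|D\|_F+z)^2\\&\le(1-\eta/20)\|D\|_F^2+\eta z^2.\end{aligned}$$
The quantity $z$ increases with $t$, and $\|D\|_F\le C\Gamma\sqrt\rho$ at time $t_1$. Iterating proves the lemma. ∎

## D Proof of Theorem 2

We use tensor norms and the original scale. Here $\delta_*\le1/2$. Let $\Sigma=\sigma^2\mathfrak H_{\mathbb T}^{-1}/m$, and draw $h\sim\mathcal N(0,\Sigma/\epsilon)$ in $\mathbb T$. By (G6), the event
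$$\Omega=\{\|h\|\le\varrho\},\qquad\varrho=C\nu_0/\sqrt\epsilon\le\lambda/2,$$
has probability at least $1-e^{-n}$.

**A prior on $\mathbb B$.** On $\Omega$, define in the Fourier domain
$$q(h)=\Pi_\star^\perp h\,(X_\star+\Pi_\star h\Pi_\star)^+\,h\,\Pi_\star^\perp,$$
where $^+$ is the pseudoinverse. Set $q(h)=0$ off $\Omega$, and put $\mathcal Z(h)=\mathcal X_\star+h+q(h)$.

On $\Omega$, the Schur complement of $\mathcal Z(h)$ vanishes. So $\mathcal Z(h)$ is positive semidefinite with multi-rank $\mathbf r$, and it lies in $\mathbb B$. Also $q(h)$ has multi-rank at most $\mathbf r$ and $\|q(h)\|_F\le2\sqrt{\rho/k}\,\varrho^2/\lambda$. By the t-RIP,
$$\frac{\|\mathfrak M(q(h))\|^2}{\sigma^2}\le\frac{Cd\,\nu_0^2}{\epsilon^2\lambda^2}.\tag{19}$$

**Reduction to a linear model.** Put $\hat h=P_{\mathbb T}(\mathcal X_{\rm est}-\mathcal X_\star)$. Then $\|\mathcal X_{\rm est}-\mathcal Z(h)\|_F\ge\|\hat h-h\|_F$. Let $\Omega'$ be the event $\|\hat h-h\|_F<(1-\epsilon)\sqrt V$.

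Let $\mathbb P$ be the joint law of $(h,y)$ when the target is $\mathcal Z(h)$. Let $\mathbb P'$ be the joint law when the target is $\mathcal X_\star+h$.

Under $\mathbb P'$, the posterior of $h$ is Gaussian with covariance $\Sigma/(1+\epsilon)$. By Anderson's inequality, a ball of given radius has the largest Gaussian measure when it is centered at the mean. Since $(1-\epsilon)\sqrt{1+\epsilon}\le1-\epsilon/2$, (G5) gives $\mathbb P'(\Omega')\le2e^{-c\epsilon^2d}$.

Applying Cauchy–Schwarz to the Gaussian likelihood ratio gives
$$\mathbb P(\Omega'\cap\Omega)\le\mathbb P'(\Omega')^{1/2}\,\sup_{h\in\Omega}\exp\frac{\|\mathfrak M(q(h))\|^2}{2\sigma^2}\le2e^{-c\epsilon^2d}.$$
The last step uses (19) and $\nu_0\le c\epsilon^2\lambda$ with a small enough constant. The supremum in the theorem is at least $\mathbb P(\Omega\setminus\Omega')$, which proves the bound.

**Stability of $V$.** For $\mathcal Z\in\mathbb B$, the projection onto the range of $Z$ is within $C\varrho/\lambda\le\epsilon/2$ of $\Pi_\star$. The two projections are therefore conjugate by a block unitary $O$, with the same conjugate symmetry, that satisfies $\|O-I\|\le C\epsilon$. The map $h\mapsto OhO^*$ is an isometry between the two tangent spaces. By the t-RIP, it changes $\langle h,\mathfrak Hh\rangle$ by at most $C\epsilon\|h\|_F^2$. So $V$ changes by a factor $1+O(\epsilon)$. ∎

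## E Proof of Theorem 3

Condition on the training data and on $\mathcal U_0$. Put
$$z_t=\mathfrak M_{\rm val}(\mathcal X_t-\mathcal X_\star)/\sqrt{m_{\rm val}},\qquad e=s_{\rm val}/\sqrt{m_{\rm val}}.$$
By (G5), the Gaussian tail bound and a union bound, with probability at least $1-p$, every $t\le t_{\max}$ satisfies
$$\big|\|z_t\|-\|\mathcal X_t-\mathcal X_\star\|_F\big|\le Cu\,\|\mathcal X_t-\mathcal X_\star\|_F,\qquad|\langle z_t,e\rangle|\le C\sigma u\,\|z_t\|.$$
Since $\check t$ minimizes $\|z_t-e\|^2$, for every $t\le t_{\max}$ we have
$$\|z_{\check t}\|^2-\|z_t\|^2\le2\langle z_{\check t}-z_t,e\rangle\le C\sigma u\,(\|z_{\check t}\|+\|z_t\|).$$
Thus $\|z_{\check t}\|\le\|z_t\|+C\sigma u$, and the first estimate converts this into the claim. ∎
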